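# Global Error Bounds for Paraconvex Multifunctions: a Criterion and the Optimal Orders

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the inclusion $b\in F(x)$ when $F^{-1}$ satisfies a one-sided metric inequality which is weaker than γ-paraconvexity and allows nonconvex solution sets. Let such an $F$ act from a complete metric space to a Banach space and have closed graph. We prove that a global error bound holds uniformly for the right-hand sides near $b$ if and only if the excess of $F^{-1}(b)$ over each nearby solution set is finite. The gauge in the bound is explicit, and it is optimal for the class under mild restrictions on the parameters. For multifunctions with γ-paraconvex inverse, Li and Singer's conjecture is shown to hold in its original linear form exactly when $\gamma\notin(1,2]$.

**Keywords** Error bound · Paraconvex multifunction · Robinson-Ursescu theorem · Excess · Barrelled space

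**Mathematics Subject Classifications (2020)** 49J53 · 90C31 · 26B25

## 1 Introduction

Hoffman [7] proved that the distance from a point to the solution set of a consistent finite system of linear inequalities is at most a constant multiple of the residual. Such estimates, called error bounds, are now a basic tool in optimization [15]. For lower semicontinuous functions they can be characterized by slope or descent conditions at all infeasible points [1, 6]. When some convexity is present, one looks instead for qualitative conditions of Slater's type.

Consider a multifunction $F:X\to2^Y$, a point $b\in F(X)$ and the inclusion

$$b\in F(x).\tag{1.1}$$

Given $\varphi:[0,\infty)\to[0,\infty)$, we say that (1.1) has a global error bound with *gauge* $\varphi$ if, for some $\tau>0$,

$$d(x,F^{-1}(b))\le\tau\varphi(d(b,F(x))),\quad\forall x\in X.$$

The bound is *linear* if $\varphi(t)=t$. Li and Singer [12] proposed the following statement.

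**Conjecture** A convex multifunction $F$ with closed graph between Banach spaces has a linear global error bound at $b\in\operatorname{int}F(X)$ whenever $F^{-1}(b)$ is the sum of a bounded convex set and a closed convex cone.

It was proved by Zălinescu [20] and Zheng [21]; see also [14]. Huang and Li [9] replaced convexity by the assumption that $F^{-1}$ is *γ-paraconvex* ($\gamma>0$) with a constant $r\ge0$, that is,

$$(1-s)F^{-1}(y)+sF^{-1}(z)\subseteq F^{-1}((1-s)y+sz)+r\min\{s,1-s\}\|y-z\|^\gamma B_X\tag{1.2}$$

for $y,z\in F(X)$ and $s\in[0,1]$ (cf. [10, 17]). In [9, Theorem 3.4 and Corollary 3.2] they obtained

$$d(x,F^{-1}(b))\le\tau d(b,F(x))+r[d(b,F(x))]^\gamma,\quad\forall x\in X.\tag{1.3}$$

Coderivative conditions were given later in [8]. To our knowledge, (1.3) is the best available form of the conjecture outside the convex case. Note that (1.2) still forces all solution sets to be convex.

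We work with two weaker conditions. Call $\omega:[0,\infty)\to[0,\infty)$ a *modulus* if it is nondecreasing and $\omega(0)=\omega(0^+)=0$. The first condition involves only midpoints, and it admits a further error term $\psi\ge0$:

$$d\Big(\frac{x+u}2,F^{-1}\Big(\frac{y+z}2\Big)\Big)\le\psi(\|x-u\|)+\omega(\|y-z\|),\quad y\in F(x),\ z\in F(u).\tag{1.4}$$

The second needs no linear structure on $X$. It asks that, for a single pair $\lambda,\theta\in(0,1)$,

$$d(x,F^{-1}(y+\lambda(z-y)))\le\theta\,d(x,F^{-1}(z))+\omega(\|y-z\|),\quad y\in F(x),\ z\in F(X).\tag{1.5}$$

Our results are as follows.

1. Let $F$ satisfy (1.5) and have closed graph, with $X$ a complete metric space and $Y$ a Banach space. A global error bound with the explicit gauge (3.1) holds uniformly near $b$ if and only if $F^{-1}(b)$ has finite excess over each nearby solution set (Theorem 3.1). The gauge is optimal up to a constant factor if $\lambda\le\theta$ and $\omega(t)/t^2$ is nonincreasing (Theorem 4.1).
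2. Under (1.2) and the other hypotheses of the conjecture, the last term of (1.3) can be deleted if $\gamma\notin(1,2]$. If $\gamma\in(1,2]$, even its coefficient cannot be lowered. It suffices here that $Y$ be barrelled (Corollary 3.1 and Example 4.1).
3. The conjecture remains true, with the gauge (3.1), under (1.4) with a bounded $\psi$ satisfying $\psi(s)\le\alpha s$, $\alpha<1/2$ (Theorem 3.3). This covers unbounded nonconvex solution sets. For $\psi=0$ we find the optimal gauge for every modulus $\omega$ (Corollary 4.1).

We do not optimize the constant $\tau$. Our necessary and sufficient conditions concern bounds that persist when $b$ is perturbed, rather than a bound at the single point $b$.

Unless more is assumed, $X$ is a metric space and $Y$ is a real normed space. We write $B(b,\rho)$ for a closed ball and $B_X$ for the closed unit ball of a normed space $X$. We put $t_+=\max\{t,0\}$ and $d(x,\emptyset)=+\infty$, and we regard an error bound as true at every $x$ with $F(x)=\emptyset$. The *excess* of $A$ over $B$ is $e(A,B)=\sup_{a\in A}d(a,B)$. For nonempty sets, $d(x,B)\le d(x,A)+e(A,B)$. We write $b\in\operatorname{core}D$ if, for each $v\in Y$, one has $b+tv\in D$ for all sufficiently small $t\ge0$. In the proofs, $G:=F^{-1}$ and $S:=F^{-1}(b)$.

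## 2 A Uniform Robinson-Ursescu Type Theorem

We shall refer to the following assumptions.

**Assumption 1** Inequality (1.5) holds for some $\lambda,\theta\in(0,1)$ and some modulus $\omega$.

**Assumption 2** The space $X$ is complete and the graph of $F$ is closed.

**Remark 2.1** Condition (1.2) implies (1.4) with $\psi=0$ and $\omega(t)=rt^\gamma/2$. If (1.4) holds with $\psi(s)\le\alpha s$ and $0\le\alpha<1/2$, the triangle inequality gives Assumption 1 with $\lambda=1/2$ and $\theta=1/2+\alpha$.

Assumption 1 also holds, with $\theta=\lambda$ and $\omega=0$, if $X$ is a geodesic space and the graph of $F$ is geodesically convex. The next lemma, with $k$ large, shows that Assumption 1 survives any bi-Lipschitz change of the metric of $X$.

**Lemma 2.1** *Let Assumption 1 hold, $y\in F(x)$ and $z\in F(X)$. Then for every integer $k\ge0$,*

$$d(x,F^{-1}(y+\lambda^k(z-y)))\le\theta^kd(x,F^{-1}(z))+\sum_{j=0}^{k-1}\theta^{k-1-j}\omega(\lambda^j\|z-y\|).$$

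*Proof* The case $k=0$ is trivial. If the inequality holds for $k$, then $y+\lambda^k(z-y)\in F(X)$, since the right side is finite. Using this point in place of $z$ in (1.5) gives the inequality for $k+1$. □

**Lemma 2.2** *Let Assumptions 1 and 2 hold, let $V\subseteq Y$ be open, and let $a\in X$ and $\delta\ge0$. If $d(a,F^{-1}(y))\le\delta$ for all $y$ in a dense subset $W$ of $V$, then the same holds for all $y\in V$.*

*Proof* Fix $y\in V$, $\varepsilon\in(0,1)$ and $\rho>0$ with $B(y,2\rho)\subseteq V$. Since $\theta<1$ and $\omega(0^+)=0$,

$$\varepsilon_k:=\theta^k(2\delta+1)+\sum_{j=0}^{k-1}\theta^{k-1-j}\omega(2\lambda^j\rho)\to0.$$

For $n\ge1$ choose $k_n\ge n$ with $\varepsilon_{k_n}<2^{-n-1}\varepsilon$. We construct $y_n$ and $x_n\in G(y_n)$ such that

$$\|y_n-y\|\le\lambda^{k_n}\rho,\qquad d(a,x_n)<\delta+(1-2^{-n})\varepsilon.\tag{2.1}$$

For $n=1$ this is possible by the density of $W$.

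Given $x_n$ and $y_n$, put $\bar z=y_n+\lambda^{-k_n}(y-y_n)$. Then $\|\bar z-y_n\|\le\rho$, so $\bar z\in V$. Take $z\in W$ with $\|z-\bar z\|\le\lambda^{k_{n+1}}\rho$, and set $y_{n+1}=y_n+\lambda^{k_n}(z-y_n)$. We have

$$y_{n+1}-y=\lambda^{k_n}(z-\bar z),\qquad\|z-y_n\|\le2\rho,\qquad d(x_n,G(z))\le2\delta+1.$$

Lemma 2.1 gives $x_{n+1}\in G(y_{n+1})$ with $d(x_n,x_{n+1})<2^{-n-1}\varepsilon$. Thus (2.1) holds for $n+1$.

The sequence $(x_n)$ is Cauchy and $y_n\to y$. By Assumption 2, $(x_n)$ converges to a point of $G(y)$. Hence $d(a,G(y))\le\delta+\varepsilon$, and $\varepsilon$ is arbitrary. □

The following theorem combines an open mapping theorem with a uniform boundedness principle.

**Theorem 2.1** *Let Assumptions 1 and 2 hold, and let $Y$ be a Baire normed space. Let $A\subseteq X$ be nonempty and put $h(y)=e(A,F^{-1}(y))$. If $h$ is finite on a neighborhood of $b$, then $h$ is bounded on a neighborhood of $b$.*

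*Proof* Let $h$ be finite on $B(b,\rho)$. By the Baire property, there are $n\in\mathbb N$ and an open ball $V\subseteq B(b,(1-\lambda)\rho)$ such that $h\le n$ on a dense subset of $V$. Lemma 2.2, applied to each $a\in A$, gives $h\le n$ on $V$.

Let $z_0$ be the center of $V$ and put $y_0=(b-\lambda z_0)/(1-\lambda)$. Then $\|y_0-b\|\le\rho$, so $h(y_0)<\infty$. For $a\in A$, $x\in G(y_0)$ and $z\in V$, (1.5) yields

$$d(a,G(y_0+\lambda(z-y_0)))\le d(a,x)+\theta(d(x,a)+n)+\omega(2\rho).$$

Take the infimum over $x$ and then the supremum over $a$. We obtain

$$h\le(1+\theta)h(y_0)+\theta n+\omega(2\rho)$$

on $y_0+\lambda(V-y_0)$, which is an open ball with center $b$. □

Under (1.2), less is needed of $Y$. The reason is that (1.2) implies a Jensen inequality whose error does not depend on the number of points.

**Theorem 2.2** *Let $X$ be a Banach space and $Y$ a barrelled normed space. Suppose that $F$ has closed graph and satisfies (1.2). Let $A$ and $h$ be as in Theorem 2.1. If $b\in\operatorname{core}\{y:h(y)<\infty\}$, then $h$ is bounded on a neighborhood of $b$.*

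*Proof* By (1.2), whenever $h(y)$ and $h(z)$ are finite and $s\in[0,1]$,

$$h((1-s)y+sz)\le(1-s)h(y)+sh(z)+rs\|y-z\|^\gamma.\tag{2.2}$$

Put $m=h(b)+1$ and $E=\{y\in B(b,1):h(y)\le m\}$. Taking $y=b$ and $s$ small in (2.2), we see that $E-b$ is absorbing. We claim that

$$h\le m+2^\gamma r\quad\text{on }\operatorname{conv}E.\tag{2.3}$$

Each point of $\operatorname{conv}E$ lies in the relative interior $\operatorname{ri}P$ of a polytope $P=\operatorname{conv}\{y_1,\dots,y_N\}$ with $y_i\in E$. We may assume that $P$ is not a singleton. By (2.2) and induction on $N$, the number $M=\sup_Ph$ is finite.

Let $w_0\in\operatorname{ri}P$, and choose $\rho>0$ with $B(w_0,3\rho)\cap\operatorname{aff}P\subseteq P$. For distinct $w,w'\in B(w_0,\rho)\cap P$, write $w'=w+s(z-w)$ with $z\in P$ and $\|z-w\|=2\rho$. Then (2.2) gives

$$h(w')-h(w)\le\frac{M+2^\gamma r}{2\rho}\|w'-w\|.$$

So $h|_P$ is locally Lipschitz on $\operatorname{ri}P$. By Rademacher's theorem, it has a derivative $\Lambda_w$ at each point $w$ of a dense subset of $\operatorname{ri}P$. At such a point, (2.2) with $s\to0^+$ gives

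$$\Lambda_w(y_i-w)\le h(y_i)-h(w)+r\|y_i-w\|^\gamma\le m-h(w)+2^\gamma r.$$

Write $w=\sum t_iy_i$ as a convex combination. Multiplying by $t_i$ and summing, we get $h(w)\le m+2^\gamma r$. By continuity this holds throughout $\operatorname{ri}P$, which proves (2.3).

The closure of $\operatorname{conv}E-b$ is closed, convex and absorbing. Since $Y$ is barrelled, it is a neighborhood of $0$. Thus $h\le m+2^\gamma r$ on a dense subset of an open ball about $b$. By Remark 2.1 and Lemma 2.2, the same bound holds on the whole ball. □

**Remark 2.2** For $A=\{x_0\}$, the conclusion says that $F$ maps some ball about $x_0$ onto a neighborhood of $b$. This is due to Robinson [16] and Ursescu [18] for convex multifunctions, and to Jourani [10] for γ-paraconvex multifunctions in Banach spaces. Lemma 2.2 adapts the classical iteration that leads from almost openness to openness (see [19]). Below we take $A=F^{-1}(b)$, which may be unbounded.

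## 3 Global Error Bounds for Paraconvex Multifunctions

Given $\lambda,\theta\in(0,1)$ and a modulus $\omega$, put

$$p=\frac{\ln\theta}{\ln\lambda},\qquad q=\frac{\ln(1-\theta)}{\ln(1-\lambda)}.$$

Define $\Phi(0)=0$ and

$$\Phi(t)=\begin{cases}t^p\Big(1+\displaystyle\int_t^1\frac{\omega(s)}{s^{p+1}}\,ds\Big),&0<t\le1,\\[3mm] t^q\Big(1+\displaystyle\int_1^t\frac{\omega(2s)}{s^{q+1}}\,ds\Big),&t\ge1.\end{cases}\tag{3.1}$$

The function $\Phi$ is continuous. At $0$, this follows by splitting the integral at $\sqrt t$.

If $\omega(t)=rt^\gamma$ with $r>0$, then $\Phi$ has order $t^{\min\{p,\gamma\}}$ at $0$ and $t^{\max\{q,\gamma\}}$ at infinity. There is an extra factor $|\ln t|$ at $0$ when $\gamma=p$, and at infinity when $\gamma=q$.

**Lemma 3.1** *Let Assumption 1 hold and $b\in F(X)$. Suppose that $e(F^{-1}(b),F^{-1}(\cdot))$ is bounded near $b$. Then there are $M\ge0$ and $\rho\in(0,\lambda]$ such that $B(b,3\rho)\subseteq F(X)$ and*

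$$e(F^{-1}(y),F^{-1}(z))\le M,\quad\forall y,z\in B(b,3\rho).$$

*Proof* Let $e(S,G(\cdot))\le\delta$ on $B(b,\eta)$, where $0<\eta\le1$. In particular, $B(b,\eta)\subseteq F(X)$. Let $y\in B(b,\lambda\eta)$ and $x\in G(y)$. The point $z=y+(b-y)/\lambda$ satisfies $\|z-b\|\le\eta$ and $\|z-y\|\le\eta$. By (1.5),

$$d(x,S)\le\theta d(x,G(z))+\omega(\eta)\le\theta d(x,S)+\theta\delta+\omega(\eta).$$

Hence $e(G(y),S)\le(\theta\delta+\omega(\eta))/(1-\theta)$. The assertion follows with $\rho=\lambda\eta/3$ and $M=(\delta+\omega(\eta))/(1-\theta)$. □

We can now prove the main result.

**Theorem 3.1** *Let Assumption 1 hold and $b\in F(X)$. Consider the following statements.*

*(i) $e(F^{-1}(b),F^{-1}(y))<\infty$ for each $y$ in some neighborhood of $b$.*

*(ii) The function $e(F^{-1}(b),F^{-1}(\cdot))$ is bounded on some neighborhood of $b$.*

*(iii) There exist $\tau,\rho>0$ such that*

$$d(x,F^{-1}(b'))\le\tau\,\Phi(d(b',F(x))),\quad\forall x\in X,\ \forall b'\in B(b,\rho).$$

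*Then (ii) ⇔ (iii) ⇒ (i). If Assumption 2 holds and $Y$ is a Baire space, in particular a Banach space, then all three statements are equivalent.*

*Proof* Taking $x\in S$ in (iii) gives $e(S,G(b'))\le\tau\max_{[0,\rho]}\Phi$. So (iii) ⇒ (ii) ⇒ (i). Under the additional hypotheses, (i) ⇒ (ii) is Theorem 2.1 with $A=S$.

Assume (ii), take $M$ and $\rho$ from Lemma 3.1, and fix $b'\in B(b,\rho)$. Since $\Phi$ is continuous, it suffices to find $\tau$, independent of $b'$, such that

$$d(x,G(b'))\le\tau\Phi(t)\quad\text{whenever }x\in G(y)\text{ and }t=\|y-b'\|>0.\tag{3.2}$$

First let $t\le\rho$. Put $t_i=\lambda^{-i}t$, and choose $k\ge0$ with $\lambda\rho<t_k\le\rho$. The point $z=y+\lambda^{-k}(b'-y)$ lies in $B(b,3\rho)$, so Lemma 2.1 gives

$$d(x,G(b'))\le\theta^kM+\sum_{i=1}^k\theta^{i-1}\omega(t_i).$$

Since $\theta=\lambda^p$, we have $\theta^k\le(t/(\lambda\rho))^p$ and

$$t^p\int_{t_i}^{t_{i+1}}\frac{\omega(s)}{s^{p+1}}\,ds\ge\frac{1-\theta}p\,\theta^i\omega(t_i).$$

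Moreover, $t_{k+1}\le\rho/\lambda\le1$. Summing over $i$, we obtain (3.2) for $t\le\rho$.

For larger $t$, put $\mu=1-\lambda$ and

$$\phi(t)=\sup\{d(x,G(b')):x\in G(y),\ \|y-b'\|\le t\}.$$

This function is nondecreasing, and $\phi(\rho)\le M$. Let $x\in G(y)$ with $\|y-b'\|\le t$, and put $w=y+\lambda(b'-y)$. Then $\|w-b'\|\le\mu t$, and (1.5) gives

$$d(x,G(b'))\le d(x,G(w))+\phi(\mu t)\le\theta d(x,G(b'))+\omega(t)+\phi(\mu t).$$

Since $d(x,G(b'))$ is finite and $1-\theta=\mu^q$, it follows that

$$\frac{\phi(t)}{t^q}\le\frac{\phi(\mu t)}{(\mu t)^q}+\frac{\omega(t)}{(\mu t)^q}.$$

Let $t\ge1$ and $u_j=\mu^jt$, and let $k$ be the first index with $u_k\le\rho$. Iteration gives

$$\frac{\phi(t)}{t^q}\le\frac M{(\mu\rho)^q}+\mu^{-q}\sum_{j=0}^{k-1}\frac{\omega(u_j)}{u_j^q}.$$

The terms of the sum with $u_j<2$ add up to at most $\omega(2)\rho^{-q}/\theta$. For the other terms, put $c=\max\{\mu,1/2\}$. The intervals $[cu_j,u_j]$ lie in $[1,t]$ and do not overlap, and

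$$\frac{\omega(u_j)}{u_j^q}\le\frac1{1-c}\int_{cu_j}^{u_j}\frac{\omega(2s)}{s^{q+1}}\,ds.$$

Thus $\phi(t)\le C\Phi(t)$ for $t\ge1$, with $C$ independent of $b'$. Finally, for $\rho<t<1$ we have $\phi(t)\le\phi(1)\le C\rho^{-p}\Phi(t)$. This proves (3.2). □

**Remark 3.1** Statement (i) involves no uniformity. It holds if $F^{-1}(b)$ is bounded and $b\in\operatorname{int}F(X)$. It also holds if each $b'$ near $b$ belongs to $F(X)$ and admits a global error bound with its own nondecreasing gauge. When all the hypotheses of Theorem 3.1 hold, such bounds can therefore be replaced near $b$ by a single one.

The use of a bounded excess as a sufficient condition comes from the convex theory [3, 20]. The summations in the proof are modeled on Marchaud's inequality [4] and on the Hölder estimates for the quasisymmetric functions of [2].

For a γ-paraconvex inverse the gauge can be sharpened. Put

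$$r_\gamma=r\ \text{ if }1<\gamma\le2,\qquad r_\gamma=0\ \text{ otherwise}.$$

To treat $\gamma>2$, we use a regularization familiar from approximation theory:

$$\omega^*(0)=0,\qquad\omega^*(t)=t^2\inf_{0<s\le t}\frac{\omega(s)}{s^2}.$$

Clearly $\omega^*\le\omega$, and $\omega^*(t)/t^2$ is nonincreasing. If $t<t'$, then $(t'/s)^2\omega(s)\ge\omega^*(t)$ both for $s\le t$ and for $t<s\le t'$. Hence $\omega^*$ is a modulus. The next lemma is a quantitative form of Rolewicz's observation [17] that paraconvexity of order $\gamma>2$ reduces to convexity.

**Lemma 3.2** *Let $X$ be normed. If (1.4) holds with $\psi=0$, then it also holds with $\psi=0$ and with $4\omega^*$ in place of $\omega$.*

*Proof* Let $x\in G(y)$, $u\in G(z)$ and $t=\|y-z\|>0$. For $\xi\in[0,1]$ put

$$\Delta(\xi)=d(x+\xi(u-x),G(y+\xi(z-y))).$$

Then $\Delta(0)=\Delta(1)=0$, and (1.4) gives

$$\Delta\Big(\frac{\xi+\xi'}2\Big)\le\frac{\Delta(\xi)+\Delta(\xi')}2+\omega(|\xi-\xi'|t).$$

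In particular, $\Delta$ is finite at dyadic points. If $N$ is a power of $2$, the sequence

$$\Delta(i/(2N))+(i-N)^2\omega(t/N),\qquad0\le i\le2N,$$

is therefore convex. Hence $\Delta(1/2)\le N^2\omega(t/N)$. Given $s\in(0,t]$, choose $N$ with $t/s\le N<2t/s$. Then $\Delta(1/2)\le4(t/s)^2\omega(s)$, as required. □

**Theorem 3.2** *Let $X$ be normed, let (1.2) hold, and let $b\in F(X)$. Then statement (ii) of Theorem 3.1 holds if and only if there exist $\tau,\rho>0$ such that*

$$d(x,F^{-1}(b'))\le\tau d(b',F(x))+r_\gamma[d(b',F(x))]^\gamma\tag{3.3}$$

*for all $x\in X$ and $b'\in B(b,\rho)$. If Assumption 2 holds and $Y$ is barrelled, this is also equivalent to*

$$b\in\operatorname{core}\{y:e(F^{-1}(b),F^{-1}(y))<\infty\}.\tag{3.4}$$

*Proof* Taking $x\in S$ in (3.3) gives (ii), and (ii) implies (3.4). Under the additional hypotheses, (3.4) implies (ii) by Theorem 2.2. It remains to derive (3.3) from (ii).

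If $\gamma>2$, then $\omega(t)=rt^\gamma/2$ has $\omega^*=0$. By Lemma 3.2 and Remark 2.1, Assumption 1 holds with $\lambda=\theta=1/2$ and the zero modulus. So Theorem 3.1 applies with $\Phi(t)=t$.

Let $\gamma\le2$. For $x\in G(y)$, $z\in F(X)$ and $s\in[0,1]$, (1.2) gives

$$d(x,G(y+s(z-y)))\le s\,d(x,G(z))+r\min\{s,1-s\}\|y-z\|^\gamma.\tag{3.5}$$

Take $M$ and $\rho$ from Lemma 3.1, and put $\tau_0=(M+r\rho^\gamma)/\rho$. Let $b'\in B(b,\rho)$, $x\in G(y)$ and $t=\|y-b'\|>0$.

If $t\le\rho$, apply (3.5) with $z=y+\rho(b'-y)/t$ and $s=t/\rho$. This gives

$$d(x,G(b'))\le\tau_0t.\tag{3.6}$$

If $t>\rho$, apply (3.5) with $z=b'$ and $s=1-\rho/t$. The point $w=y+s(b'-y)$ has $\|w-b'\|=\rho$, so $e(G(w),G(b'))\le\tau_0\rho$ by (3.6). Hence

$$d(x,G(b'))\le\Big(1-\frac\rho t\Big)d(x,G(b'))+\frac\rho t\,rt^\gamma+\tau_0\rho,$$

that is, $d(x,G(b'))\le\tau_0t+rt^\gamma$. When $\gamma\le1$, the last term is at most $r\rho^{\gamma-1}t$. Taking the infimum over $y\in F(x)$ proves (3.3). □

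We turn to the conjecture of Li and Singer. For normed $X$, we replace their hypothesis on the solution set by

$$\kappa:=\sup_{a\in F^{-1}(b)}d(2a,F^{-1}(b))<\infty.\tag{3.7}$$

This holds whenever $F^{-1}(b)$ is at finite Hausdorff distance from a cone. In particular, it holds if $F^{-1}(b)=A+C$ with $A$ bounded and $C$ a cone, neither of which need be convex.

**Lemma 3.3** *Let $X$ be normed and $b\in F(X)$. Suppose that (3.7) holds, and that (1.4) holds with $\psi\le R<\infty$. Put $h=e(F^{-1}(b),F^{-1}(\cdot))$. If $h(w)<\infty$ and $z\in F(X)$, then*

$$h\Big(\frac{w+z}2\Big)\le\frac{\kappa+h(w)+d(0,F^{-1}(z))}2+R+\omega(\|w-z\|).$$

*Proof* For $a\in S$, $x\in G(w)$ and $u\in G(z)$, (1.4) gives

$$d\Big(a,G\Big(\frac{w+z}2\Big)\Big)\le\frac{\|2a-x\|+\|u\|}2+R+\omega(\|w-z\|).$$

Take the infimum over $x$ and $u$, and use $d(2a,G(w))\le\kappa+h(w)$. □

**Theorem 3.3** *Let $X$ and $Y$ be Banach spaces, and let $F$ have closed graph. Suppose that (1.4) holds with $\psi(s)\le\min\{\alpha s,R\}$, where $0\le\alpha<1/2$ and $0\le R<\infty$. Let $b\in\operatorname{int}F(X)$ satisfy (3.7). Then statement (iii) of Theorem 3.1, with $\lambda=1/2$ and $\theta=1/2+\alpha$, holds at $b$ and at every other interior point of $F(X)$.*

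*Proof* We have $h(b)=0$. By Lemma 3.3 and induction, $h(z+2^{-k}(b-z))<\infty$ for all $z\in F(X)$ and $k\ge1$. Every $y\in\operatorname{int}F(X)$ has this form, because $(y-2^{-k}b)/(1-2^{-k})\in F(X)$ for large $k$. Thus $h$ is finite on $\operatorname{int}F(X)$. Remark 2.1 and Theorem 3.1 give (iii) at $b$.

Now let $b_1\in\operatorname{int}F(X)$. The bound at $b$ shows that $e(G(b_1),S)<\infty$. Hence

$$e(G(b_1),G(y))\le e(G(b_1),S)+h(y)<\infty$$

for $y$ near $b_1$, and Theorem 3.1 applies at $b_1$. □

For instance, $F(\xi,\zeta)=\{\zeta-\frac12\sin\xi\}$ on $\mathbb R^2$ with the maximum norm satisfies these hypotheses with $\alpha=1/4$, $R=1$ and $\omega=0$. Its solution sets are unbounded and nonconvex.

**Corollary 3.1** *Let $X$ be normed and $b\in F(X)$, and let (1.2) and (3.7) hold. Assume one of the following conditions.*

*(a) $B(b,\eta)\cap\operatorname{aff}F(X)\subseteq F(x_0+\delta B_X)$ for some $x_0\in X$ and $\eta,\delta>0$.*

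*(b) Assumption 2 holds, $Y$ is barrelled and $b\in\operatorname{core}F(X)$.*

*Then there exist $\tau,\rho>0$ such that (3.3) holds for all $x\in X$ and $b'\in B(b,\rho)\cap\operatorname{aff}F(X)$. In particular, the error bound is linear if $\gamma\notin(1,2]$.*

*Proof* In case (a), translate so that $b=0$ and replace $Y$ by the subspace $\operatorname{aff}F(X)$. Lemma 3.3 with $w=b$ gives

$$h\le\tfrac12(\kappa+\|x_0\|+\delta+r\eta^\gamma)\quad\text{on }B(b,\eta/2),$$

so (ii) holds. In case (b), the same lemma gives $h((b+z)/2)<\infty$ for all $z\in F(X)$, so (3.4) holds. Theorem 3.2 applies in both cases. □

**Remark 3.2** Apart from the value of $\tau$, cases (a) and (b) strengthen Theorem 3.4 and Corollary 3.2 of [9], respectively. On the closed graph hypothesis in (b), see Remark 4.1. From (ii), Theorem 3.5 of [9] derives the gauge $t+t^{\gamma+1}$ at $b$. Theorem 3.2 replaces it by $t+t^\gamma$ for $1<\gamma\le2$, and by $t$ for all other $\gamma$, uniformly near $b$.

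## 4 Optimality Analysis of Error Bounds

We first show that a single multifunction attains the gauge (3.1) at all scales.

**Theorem 4.1** *Let $0<\lambda\le\theta<1$, and let $\omega$ be a modulus such that $\omega(t)/t^2$ is nonincreasing. There exist a Banach space $X$, a multifunction $F:X\to2^{\mathbb R}$ with closed graph and a constant $c>0$ with the following properties.*

*(a) Inequality (1.5) holds, statement (ii) of Theorem 3.1 holds at $b=0$, and $F^{-1}(0)$ is a closed convex cone. If $\lambda=1/2$, then (1.4) holds with $\psi(s)=(\theta-1/2)s$.*

*(b) For every $t>0$ there is $x\in X$ with $d(0,F(x))\le t$ and $d(x,F^{-1}(0))\ge c\,\Phi(t)$.*

*Proof* Here $p\le1\le q$, and $\omega$ is continuous. We claim that for $z\ge0$, $\ell>0$ and $\nu\in\{p,q\}$,

$$\int_z^{z+\ell}\big(1-(z/s)^\nu\big)\,d\omega(s)\le4q\,\omega(\ell).\tag{4.1}$$

If $z\le\ell$, the integral is at most $\omega(2\ell)\le4\omega(\ell)$. If $z>\ell$, the integrand is at most $q\ell/z$, and $\omega(z+\ell)-\omega(z)\le3(\ell/z)\omega(z)$. The integral is then at most $3q(\ell/z)^2\omega(z)\le3q\omega(\ell)$. This proves (4.1).

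Put $\mu=1-\lambda$ and

$$Df(z,\ell)=(1-\theta)f(z+\ell)+\theta f(z)-f(z+\mu\ell),$$

$$D'f(z,\ell)=f(z+\lambda\ell)-(1-\theta)f(z)-\theta f(z+\ell).$$

*Large scales.* Let $P(y)=y^q$ for $y\ge0$. For $z\ge0$,

$$P(z+\mu\ell)-P(z)=\mu\int_0^\ell q(z+\mu s)^{q-1}ds\ge\mu^q(P(z+\ell)-P(z)).$$

Since $\mu^q=1-\theta$, this says that $DP\le0$.

Let $P_s(y)=(y^q-s^q)_+$. Then $DP_s(z,\ell)\le0$ unless $z<s<z+\ell$. In the remaining case,

$$DP_s(z,\ell)\le DP(z,\ell)+\theta(s^q-z^q)\le s^q-z^q.$$

By (4.1), the function

$$L(y)=(1+\omega(1))y^q+\int_1^\infty P_s(y)s^{-q}\,d\omega(s),\quad y\ge0,$$

satisfies $DL(z,\ell)\le4q\omega(\ell)$. For $t\ge1$, integration by parts and $\omega(2s)\le4\omega(s)$ give

$$L(t+1)-L(1)=(t+1)^q-1+q(t+1)^q\int_1^{t+1}\frac{\omega(s)}{s^{q+1}}\,ds\ge\frac14\Phi(t).\tag{4.2}$$

*Small scales.* Let $Q(y)=y_+^p$ for $y\in\mathbb R$. For $z\ge0$,

$$Q(z+\lambda\ell)-Q(z)=\lambda\int_0^\ell p(z+\lambda s)^{p-1}ds\le\lambda^p(Q(z+\ell)-Q(z)).$$

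For $z<0$ the inequality between the outer terms still holds, because $(z+\lambda\ell)_+\le\lambda(z+\ell)_+$. Thus $D'Q\le0$.

For $s>0$ let $Q_s(y)=\min\{y_+,s\}^p$. Then $D'Q_s(z,\ell)\le0$ unless $z_+<s<z+\ell$. In the remaining case, monotonicity gives $D'Q_s(z,\ell)\le s^p-z_+^p$. By (4.1) with $z_+$ in place of $z$, the function

$$K(y)=y_+^p+\int_0^1Q_s(y)s^{-p}\,d\omega(s)$$

satisfies $D'K(z,\ell)\le4q\omega(\ell)$. We have $K(0)=0$. For $0<t\le1$, integration by parts gives

$$K(t)=(1+\omega(1))t^p+pt^p\int_t^1\frac{\omega(s)}{s^{p+1}}\,ds\ge p\,\Phi(t).\tag{4.3}$$

*The multifunction.* For $y\ge-1$ define

$$f_0(y)=\frac{L(y+1)-L(1)}{4q},\qquad f_\sigma(y)=\frac{K(\sigma)-K(\sigma-y)}{4q}\quad(0<\sigma\le1).$$

These functions are continuous and nondecreasing, vanish at $0$, and are bounded on bounded intervals uniformly in $\sigma$. For $\sigma>0$ we have $4qDf_\sigma(z,\ell)=D'K(\sigma-z-\ell,\ell)$. Hence, for all $\sigma\in[0,1]$ and $y\ge z\ge-1$,

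$$(1-\theta)f_\sigma(y)+\theta f_\sigma(z)\le f_\sigma(y+\lambda(z-y))+\omega(y-z).\tag{4.4}$$

Let $X$ be the space of bounded real functions on $[0,1]$ with the supremum norm, and put

$$F(x)=\{y\ge-1:x(\sigma)\le f_\sigma(y)\text{ for all }\sigma\in[0,1]\}.$$

The graph is closed, $F(X)=[-1,\infty)$, and $G(0)$ is the cone of nonpositive functions. Moreover,

$$d(x,G(y))=\sup_\sigma\,(x(\sigma)-f_\sigma(y))_+,\quad y\ge-1.$$

This gives (ii) at $0$.

Let $x\in G(y)$ and $w=y+\lambda(z-y)$. If $z\ge y$, then $x\in G(w)$. If $-1\le z<y$, then (4.4) gives

$$x(\sigma)-f_\sigma(w)\le\theta(x(\sigma)-f_\sigma(z))+\omega(y-z).$$

So (1.5) holds.

Suppose that $\lambda=1/2$, and put $\alpha=\theta-1/2$. The function $(\xi,\zeta)\mapsto(\xi+\zeta)/2-\alpha|\xi-\zeta|$ is nondecreasing in each variable. Therefore, for $x\in G(y)$, $u\in G(z)$ and $y\ge z$,

$$\frac{x(\sigma)+u(\sigma)}2-\alpha\|x-u\|\le(1-\theta)f_\sigma(y)+\theta f_\sigma(z).$$

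Together with (4.4), this proves (1.4) and completes (a).

For (b), take $x(\sigma)=f_\sigma(t)$. Then $t\in F(x)$ and $d(x,G(0))=\sup_\sigma f_\sigma(t)$. Use $\sigma=t$ and (4.3) if $t\le1$. Use $\sigma=0$ and (4.2) if $t\ge1$. □

Approximately midconvex multifunctions have been studied through theorems of Bernstein-Doetsch type [5]. The next corollary determines their optimal gauge in the setting of Li and Singer.

**Corollary 4.1** *Let $\omega$ be any modulus. Consider the pairs $(F,b)$ that satisfy the hypotheses of the Conjecture with convexity replaced by (1.4), where $\psi=0$. Let $\Phi^*$ be given by (3.1) with $p=q=1$ and with $\omega^*$ in place of $\omega$.*

*Every such pair has a global error bound with gauge $\Phi^*$. Any nondecreasing gauge valid for all such pairs is bounded below by a positive multiple of $\Phi^*$. In particular, all these pairs have a linear global error bound if and only if*

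$$\int_0^\infty\frac{\omega^*(s)}{s^2}\,ds<\infty.$$

*Proof* The first assertion follows from Lemma 3.2 and Theorem 3.3. The second follows from Theorem 4.1 with $\lambda=\theta=1/2$ and the modulus $\omega^*\le\omega$. Finally, $\Phi^*(t)/t$ is bounded exactly when the integral converges. □

For $\omega(t)=rt^\gamma$ with $r>0$, the optimal gauge in this class is thus

$$\begin{cases}t+t^\gamma,&\gamma\in(0,1)\cup(1,2],\\ t(1+|\ln t|),&\gamma=1,\\ t,&\gamma>2.\end{cases}$$

The following example settles the smaller class (1.2).

**Example 4.1** Let $1<\gamma\le2$, $r>0$ and $X=Y=\mathbb R$. Put $F^{-1}(y)=(-\infty,ry^\gamma]$ for $y\ge0$, and $F^{-1}(y)=\emptyset$ otherwise. For $\ell\ge0$ and $s\in[0,1]$, the function

$$y\mapsto(1-s)y^\gamma+s(y+\ell)^\gamma-(y+s\ell)^\gamma$$

is nonincreasing on $[0,\infty)$, because $y^{\gamma-1}$ is concave. Its value at $0$ is $(s-s^\gamma)\ell^\gamma\le s(1-s)\ell^\gamma$. So (1.2) holds, and the other hypotheses of the Conjecture hold at $b=1$.

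For $x=rt^\gamma$ with $t>1$, we have $d(x,F^{-1}(1))=r(t^\gamma-1)$ and $d(1,F(x))=t-1$. Letting $t\to\infty$, we see that the coefficient $r_\gamma$ in (3.3) cannot be lowered, whatever the value of $\tau$. With Corollary 3.1, this shows that the linear conjecture holds for the class (1.2) exactly when $\gamma\notin(1,2]$.

The next example shows that the boundedness of $\psi$ in Theorem 3.3 cannot be relaxed to slow growth.

**Example 4.2** Let $\psi$ be any unbounded, nondecreasing, concave function with $0\le\psi(s)\le\alpha s$. Let $X=\mathbb R^2$ with the maximum norm and $Y=\mathbb R$. Put

$$F^{-1}(y)=\{(\xi,y\psi(|\xi|)):\xi\in\mathbb R\}\quad\text{for }|y|\le1,$$

and $F^{-1}(y)=\emptyset$ otherwise. The graph is closed and $F^{-1}(0)$ is a line. Since $\psi$ is subadditive, for $|y|,|z|\le1$ we have

$$\Big|\frac{y\psi(|\xi|)+z\psi(|\zeta|)}2-\frac{y+z}2\,\psi\Big(\frac{|\xi+\zeta|}2\Big)\Big|\le\psi\Big(\frac{|\xi-\zeta|}2\Big).$$

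So (1.4) holds with $\omega=0$. The point $x=(\xi,\psi(|\xi|))$ has $d(0,F(x))\le1$, while $d(x,F^{-1}(0))=\psi(|\xi|)\to\infty$. Hence no global error bound with a nondecreasing gauge holds at $0$.

In contrast with Corollary 3.1, it is not enough in Theorem 3.3 that $Y$ be barrelled. The example uses the function $\xi\ln|\xi|$, as in [11], and a well-known barrelled space.

**Example 4.3** Let $X=\ell_1$, and let $Y$ be $\ell_{1/2}$ equipped with the $\ell_1$ norm. A barrel in $Y$ is closed in the complete metric topology of $\ell_{1/2}$, so by Baire's theorem it is a neighborhood of $0$ in that topology. For some $\varepsilon>0$ it therefore contains $\pm\varepsilon e_i$ for all unit coordinate vectors $e_i$. Being closed and convex, it contains $\varepsilon B_Y$. Thus $Y$ is barrelled.

Let $f(\xi)=\xi\ln|\xi|$, with $f(0)=0$, and put

$$J(\xi,\zeta)=\frac{f(\xi)+f(\zeta)}2-f\Big(\frac{\xi+\zeta}2\Big).$$

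The function $J$ is symmetric and positively homogeneous. Also, $J(\xi,\xi+1)$ is continuous and tends to $0$ as $|\xi|\to\infty$, since $f''(\xi)=1/\xi$. Hence $|J(\xi,\zeta)|\le r|\xi-\zeta|$ for some $r$.

Define $g:Y\to\ell_1$ by $g(y)=(f(y_i))_i$, and put $F^{-1}(y)=\{g(y)\}$. Then (1.4) holds with $\psi=0$ and $\omega(t)=rt$. The graph is closed by coordinatewise continuity, $F(X)=Y$ and $F^{-1}(0)=\{0\}$. However, $y=(e_1+\dots+e_n)/n$ has $\|y\|=1$ and $\|g(y)\|=\ln n$. So no global error bound with a nondecreasing gauge holds at $0$.

**Remark 4.1** Let $T:Y\to X$ be a discontinuous linear map, and put $F^{-1}(y)=\{Ty\}$. Then $F$ is convex, $F(X)=Y$ and $F^{-1}(0)=\{0\}$. A bound (1.3) at $b=0$ would make $T$ bounded on $B_Y$, so none exists.

By Mahowald's theorem [13], every normed space that is not barrelled admits a discontinuous linear map with closed graph into some Banach space. Thus barrelledness cannot be weakened in Corollary 3.1(b).

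Taking instead a discontinuous linear bijection of a Banach space shows that closed values of $F$ and $F^{-1}$ cannot replace a closed graph. The closed graph hypothesis of the Conjecture must therefore also be understood in [9, Corollary 3.2].
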